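# On Frozen-Parameter Tests for Moment Stability of Linear Systems with Martingale Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies discrete-time linear systems that depend affinely on $d$ parameters, where the parameters form a martingale in a compact convex set. For every uncertainty structure, we determine the orders $p$ for which stability at each frozen parameter implies exponential stability in the $p$th moment, for all plants and all such sets. The range is $p\le2$ if the uncertainty acts through a single input, $p\le 2/d$ if it reads a single output, and empty otherwise. Within these ranges, every rate slower than the worst frozen rate is guaranteed, and a small conditional drift is allowed with no restriction on jump sizes. In the single-output case, the order $2/d$ is sharp on every $d$-dimensional polytope. The second-moment implication holds in that case on ellipsoids and, when $d\ge3$, on no other convex body. The proofs use a nonquadratic Lyapunov function built from volumes of polar bodies, and lossless systems that amplify the state at each parameter jump.

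**Index Terms.** Discrete-time linear systems, stochastic dynamics, martingales, robust stability, Lyapunov inequalities.

## I. Introduction

Parameters that are revised as data arrive can move in large steps and yet have no predictable trend. The conditional mean of an unknown constant, which is a martingale, is the basic example. Most tests in robust control, however, concern constant parameters. This paper asks when such tests remain valid for martingales.

Hosoe and Hagiwara [1] developed a second-moment theory for general stochastic dynamics, with a view to control with sequential learning. Their Theorem 5 shows that a linear matrix inequality (LMI) designed for constant polytopic uncertainties [2], [3] also ensures second-moment stability for every martingale in the polytope. The condition is only sufficient. It leaves open whether this extra robustness belongs to the particular LMI or follows from stability of the frozen systems alone. A bounded martingale converges, so frozen stability always gives almost sure decay. Moments, in contrast, are sensitive to the rare paths on which the parameter keeps moving.

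We answer this question for every affine uncertainty structure. With $d$ parameters, the answer is as follows.

| Structure | Orders $p$ for which frozen stability suffices, for all plants and convex parameter sets |
|---|---|
| $A_0+b\,c(\theta)^T$ (single input) | $0<p\le 2$ |
| $A_0+b(\theta)\,c^T$ (single output) | $0<p\le 2/d$ |
| Any other | None |

The first two structures are transposes of each other. Neither eigenvalues nor stability under arbitrary switching can distinguish a system from its transpose, but martingales can. For instance, we obtain a fourth-order system with two parameters whose second moment diverges for some martingale, while its transpose is stable in the second moment for all martingales.

Classical frozen-time theorems require slow variation, either pointwise or on average [4], [5]. Here only the conditional mean of each increment must be small. The closest earlier results are the common positive real multipliers of [6], [7] and the affine Lyapunov matrices for companion polytopes in [8]. Sufficiency in the first row of the table comes from joining these results with the observation in [1] that an affine Lyapunov matrix is itself a martingale. The main new contributions are the order $2/d$, the optimality of all the orders, and the characterization of ellipsoids.

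The paper thus has three aims: (i) to classify uncertainty structures by their critical order, (ii) to construct Lyapunov functions attaining that order, and (iii) to find how the shape of the parameter set affects the second moment.

Section II describes the systems and stability notions, and Section III states the main results. Section IV proves their positive parts, and Section V constructs destabilizing martingales. Section VI gives selected applications.

We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $\mathbf 1$ for the vector of ones. Inequalities between symmetric matrices refer to definiteness. A convex body is a compact convex set with nonempty interior, and polytopes are assumed to be convex bodies. The polar of $K$ is $K^\circ=\{s: s^T\theta\le1\ \ \forall\theta\in K\}$.

## II. Linear Systems with Martingale Uncertainties and Moment Stability

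### A. Systems and Uncertainty Structures

Let $K\subset\mathbf R^d$, $d\ge1$, be a convex body, and let $\xi=(\xi_k)_{k\ge0}$ be a $K$-valued process adapted to a filtration $(\mathcal F_k)$. Consider

$$x_{k+1}=A(\xi_k)x_k,\qquad A(\theta)=A_0+B\Delta(\theta)C\in\mathbf R^{n\times n}. \tag{1}$$

The *structure* $\Delta$ is an injective linear map from $\mathbf R^d$ to real matrices of a fixed size. The *plant* $(A_0,B,C)$ may have any order $n$.

We call $\Delta$ *single-input* if the columns of all $\Delta(\theta)$ lie in one fixed line, and *single-output* if their rows do. As the plant varies, $A$ then ranges over all maps of the respective forms

$$A(\theta)=A_0+b\,c(\theta)^T,\qquad A(\theta)=A_0+b(\theta)\,c^T, \tag{2}$$

where $c(\cdot)$ and $b(\cdot)$ are affine. A structure can be of both kinds only if $d=1$.

Every other structure has $\operatorname{rank}\Delta(\theta_*)\ge2$ for some $\theta_*$. Indeed, suppose all ranks are at most one. Any two nonzero values of $\Delta$ share a column space or a row space, since otherwise their sum has rank two. If two of them have different column spaces, then they share a row space, and every other nonzero value must share it too.

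### B. Stability Notions

For $\delta\ge0$, let $\mathcal M_\delta$ be the class of adapted $K$-valued processes, on arbitrary filtered probability spaces, such that

$$\|E[\xi_{k+1}|\mathcal F_k]-\xi_k\|\le\delta\quad\text{a.s. for all }k.$$

Thus $\mathcal M_0$ is the class of martingales.

**Definition 1 (Frozen Stability).** System (1) is *frozen stable* if $\rho_{\rm fr}:=\max_{\theta\in K}\rho(A(\theta))<1$.

**Definition 2 (Robust Moment Stability).** Let $p>0$. System (1) is *robustly stable in the $p$th moment against $\mathcal M_\delta$* if there exist $M>0$ and $\lambda\in(0,1)$ such that

$$E[\|x_k\|^p\,|\,\mathcal F_{k_0}]\le M\lambda^{p(k-k_0)}\|x_{k_0}\|^p\quad\text{a.s.} \tag{3}$$

for all $\xi\in\mathcal M_\delta$, all $k\ge k_0\ge 0$ and all initial states $x_{k_0}\in\mathbf R^n$.

For $p=2$, this is a robust form of exponential stability in [1]. Constants are martingales, so (3) forces $\lambda\ge\rho_{\rm fr}$. In particular, frozen stability is always necessary.

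**Definition 3 (Counterexample).** A *counterexample of order $p$ on $K$* consists of a frozen stable system, a martingale in $K$ and an initial state such that $\limsup_{k\to\infty}(E\|x_k\|^p)^{1/k}>1$.

## III. Relations of Stability Notions

Define

$$p_*(\Delta)=\begin{cases}2&\text{if $\Delta$ is single-input},\\ 2/d&\text{if $\Delta$ is single-output},\\ 0&\text{otherwise.}\end{cases}$$

**Theorem 1.** Fix a structure $\Delta$ and $p>0$. The following three conditions are equivalent.

1. $p\le p_*(\Delta)$.
2. For every convex body $K$ and every plant, frozen stability implies robust stability in the $p$th moment against $\mathcal M_\delta$ for some $\delta>0$.
3. There is no counterexample of order $p$ on any polytope.

Under these conditions, (3) holds for each $\lambda\in(\rho_{\rm fr},1)$, with $M$ and $\delta$ depending on the system and on $\lambda$.

The next theorem fixes the parameter set as well.

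**Theorem 2.** Suppose $\Delta$ is single-output, and let $K\subset\mathbf R^d$ be a convex body.

- (a) If $K$ is a polytope, there is a counterexample on $K$ of each order $p>2/d$, with $n=2d$.
- (b) If $K$ is an ellipsoid, every frozen stable system is robustly stable in the second moment against $\mathcal M_\delta$ for some $\delta>0$.
- (c) If $d\ge3$ and $K$ is not an ellipsoid, there is a counterexample of order 2 on $K$.

The implication 2⇒3 in Theorem 1 is immediate. The other assertions are proved in the next two sections.

## IV. Lyapunov Inequalities

### A. Lyapunov Functions Concave in the Parameter

We control expectations by concavity, as in Burkholder's method for martingale inequalities [9]. In the following lemma, $A$ need only be continuous.

**Lemma 1.** Let $K'$ be a convex body whose interior contains the closed $r$-neighborhood of $K$, where $r>0$. Let $V:\operatorname{int}K'\times\mathbf R^n\to[0,\infty)$ be continuous and concave in its first argument. Suppose that, with $c_1,c_2>0$,

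$$c_1\|x\|^p\le V(\theta,x)\le c_2\|x\|^p,\qquad V(\theta,A(\theta)x)\le\lambda_0^pV(\theta,x)$$

for all $\theta\in K$ and all $x$. Then (3) holds on $\mathcal M_\delta$ with $M=c_2/c_1$ and $\lambda^p=(1+\delta/r)\lambda_0^p$.

*Proof.* For distinct $\theta,\theta'\in K$, extend the segment from $\theta'$ to $\theta$ by the length $r$ beyond $\theta$. Concavity and nonnegativity give
$$V(\theta',x)\le(1+\|\theta'-\theta\|/r)V(\theta,x).$$
Since $x_{k+1}$ is $\mathcal F_k$-measurable, Jensen's inequality gives
$$E[V(\xi_{k+1},x_{k+1})|\mathcal F_k]\le V(E[\xi_{k+1}|\mathcal F_k],x_{k+1})\le(1+\delta/r)\lambda_0^pV(\xi_k,x_k).$$
Iterating this inequality proves the lemma. ∎

### B. Affine Lyapunov Matrices on an Extended State

The next lemma is a variant of the results in [6]–[8]. We prove it because we need a Lyapunov matrix affine in $\theta$ itself, on an arbitrary convex body. Step 1 is the multiplier argument of [6], and Step 2 uses a Toeplitz device known from the study of positive trigonometric polynomials [10].

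**Lemma 2.** Suppose $A(\theta)=A_0+b\,c(\theta)^T$ with $c$ affine, and $\rho(A(\theta))<\lambda_0$ on $K$. Then there exist $N\ge n$, a matrix $\Pi\in\mathbf R^{n\times N}$ of rank $n$, and affine $N\times N$ matrix functions $F$ and $P=P^T$ such that, on $K$,

$$\Pi F=A\Pi,\qquad P>0,\qquad F^TPF<\lambda_0^2P. \tag{4}$$

*Proof.* By scaling, assume $\lambda_0=1$. First suppose $(A_0,b)$ is controllable. A constant change of coordinates makes $A(\theta)$ the companion matrix with first row $-(a_1(\theta),\dots,a_n(\theta))$ and ones on the subdiagonal. The polynomial
$$a_\theta(z)=1+\sum_{j=1}^na_j(\theta)z^j=\det(I-zA(\theta))$$
is affine in $\theta$ and has no zeros in $|z|\le1$.

*Step 1: a common multiplier.* Take the continuous logarithm with $\log a_\theta(0)=0$. For $|z|=1$, the set $\{a_\theta(z):\theta\in K\}$ is compact and convex and does not contain zero. Hence $\operatorname{Im}\log a_\theta(z)$ ranges over an interval of length less than $\pi$. Its midpoint $\psi(z)$ is continuous and satisfies $\psi(\bar z)=-\psi(z)$. By compactness, there is $\epsilon>0$ with
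$$|\operatorname{Im}\log a_\theta(z)-\psi(z)|\le\pi/2-\epsilon\qquad(\theta\in K,\ |z|=1).$$
Fejér's theorem gives a real polynomial $g$ with $|\operatorname{Im}g-\psi|<\epsilon$ on the circle. A sufficiently long Taylor polynomial $m$ of $e^g$ then satisfies

$$\sum_lt_l(\theta)z^l:=2\operatorname{Re}\big(a_\theta(z)\overline{m(z)}\big)>0\qquad(\theta\in K,\ |z|=1). \tag{5}$$

The finitely many nonzero coefficients $t_l=t_{-l}$ are real and affine in $\theta$.

*Step 2: the Lyapunov matrix.* For $N\ge\max(n,\deg m)$, let $\mathbf a(\theta),\mathbf m\in\mathbf R^{N+1}$ be the coefficient vectors of $a_\theta$ and $m$, padded with zeros. Put
$$T_{ij}(\theta)=\frac{t_{i-j}(\theta)}{N+1-|i-j|}\qquad(0\le i,j\le N).$$
The Toeplitz matrix $(N+1)T$ has the symbol $\sum_lt_lz^l/(1-|l|/(N+1))$, which tends uniformly to (5). Fix $N$ large enough that $T>0$ on $K$.

Every diagonal of $S=\mathbf a\mathbf m^T+\mathbf m\mathbf a^T-T$ sums to zero. Thus the affine matrix with entries $P_{ij}=\sum_{l=0}^{\min(i,j)}S_{i-l,j-l}$, $0\le i,j<N$, satisfies

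$$\mathbf a\mathbf m^T+\mathbf m\mathbf a^T-\begin{bmatrix}P&0\\0&0\end{bmatrix}+\begin{bmatrix}0&0\\0&P\end{bmatrix}=T>0. \tag{6}$$

Let $F$ be the $N\times N$ companion matrix with the padded coefficients, and let $\Pi=[I_n\ \ 0]$. Then $\Pi F=A\Pi$ and $\rho(F)<1$. Given $\zeta\in\mathbf R^N$, choose $y=(y_0,\zeta)$ with $\mathbf a^Ty=0$. The first $N$ entries of $y$ form $F\zeta$, so evaluating (6) at $y$ gives $F^TPF<P$. Together with $\rho(F)<1$, this implies $P>0$.

*Step 3: uncontrollable modes.* In general, the Kalman decomposition gives
$$A(\theta)=\begin{bmatrix}A_1(\theta)&A_{12}(\theta)\\0&A_2\end{bmatrix},$$
where $A_2$ is constant and stable, and $A_1$, if present, is of the kind just treated. Take $\Pi_1,F_1,P_1$ for $A_1$, a right inverse $\Pi_1^+$, and $P_2>0$ with $A_2^TP_2A_2<P_2$. Set
$$F=\begin{bmatrix}F_1&\Pi_1^+A_{12}\\0&A_2\end{bmatrix},\qquad\Pi=\operatorname{diag}(\Pi_1,I),\qquad P=\operatorname{diag}(P_1,\tau P_2).$$
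A Schur complement and compactness give (4) for large $\tau$. ∎

### C. A Concavity Theorem for Polar Volumes

Transposing (4) replaces $P$ by $P^{-1}$. The resulting quadratic form is convex in $\theta$, whereas Lemma 1 needs concavity. The following theorem restores it by a weight and a power.

**Theorem 3.** Let $K'\subset\mathbf R^d$ be a convex body, and let $P$ be an affine symmetric matrix function with $P>0$ on $\operatorname{int}K'$. For a fixed vector $y$, put
$$f(\theta)=y^TP(\theta)^{-1}y,\qquad v(\theta)=\operatorname{vol}\,(K'-\theta)^\circ.$$
Then $(f/v)^{1/d}$ is concave on $\operatorname{int}K'$. If $K'$ is the unit ball, then $(1-\|\theta\|^2)f(\theta)$ is also concave there.

The case of constant $f$ goes back to Aleksandrov [11]. The function $\log v$ is the universal barrier of [12], whose derivatives are expressed through marginal moments in [12], [13]. We use the same approach, with the following variance bound involving both ends of the support.

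**Lemma 3.** Let $d\ge2$, and let $U$ be a nonconstant affine function of a uniform random point in a $d$-dimensional convex body. If $EU=0$ and $U$ has support $[\alpha,\beta]$, then
$$(d+1)(d+2)\,EU^2\ge\alpha^2+\beta^2+\frac{(\alpha+\beta)^2}{d-1}.$$

*Proof.* We use two classical facts [14]. By Brunn's theorem, $U$ has density $\varphi^{d-1}$ with $\varphi\ge0$ concave on $[\alpha,\beta]$. By the Minkowski–Radon centroid inequality, $-\alpha\le d\beta$ and $\beta\le-d\alpha$. Hence $c:=-(\alpha+\beta)/(d-1)$ lies in $[\alpha,\beta]$.

Let $U_0$ be the affine function of a uniform point in a $d$-simplex with vertex values $\alpha,\beta,c,\dots,c$. The barycentric coordinates $\ell_i$ satisfy $E\ell_i\ell_j=(1+\delta_{ij})/((d+1)(d+2))$. Thus $EU_0=0$, and $U_0$ gives equality in the asserted bound.

The sublevel sets of $U_0$ below $c$ are homothetic simplices, as are its superlevel sets above $c$. Its density is therefore $\varphi_0^{d-1}$, where $\varphi_0(t)$ is a multiple of $t-\alpha$ on $[\alpha,c]$ and of $\beta-t$ on $[c,\beta]$. A piece of length zero is omitted.

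On each piece, $\varphi-\varphi_0$ is concave and is nonnegative at the outer endpoint. So $\{\varphi<\varphi_0\}$ is empty or is an interval, say with endpoints $t_1,t_2$. If it is empty, the densities coincide. Otherwise, equality of the masses and of the means gives
$$EU^2-EU_0^2=\int(t-t_1)(t-t_2)\big(\varphi^{d-1}-\varphi_0^{d-1}\big)\,dt\ge0.\qquad∎$$

*Proof of Theorem 3.* Assume $y\ne0$. Along a line $\theta+th$ through an interior point $\theta$, write
$$P(\theta+th)=P(\theta)^{1/2}(I-tH)P(\theta)^{1/2}.$$
Diagonalizing the symmetric matrix $H$ gives

$$f(\theta+th)=f(\theta)\,E[(1-tY)^{-1}] \tag{7}$$

for a random variable $Y$ supported on the eigenvalues of $H$.

For the ball, parametrize a chord by $t\in(-1,1)$. Positivity of $P$ gives $|Y|\le1$, and the weight along the chord is a positive multiple of $1-t^2$. Concavity follows from
$$\frac{d^2}{dt^2}\,\frac{1-t^2}{1-tY}=-\frac{2(1-Y^2)}{(1-tY)^3}\le0.$$
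This also proves the first assertion for $d=1$, since $v(\theta)=2/(1-\theta^2)$ for $K'=[-1,1]$.

Now let $d\ge2$. Translate so that $\theta=0$, and fix $h\ne0$. Let $Z=h^Ts$ with $s$ uniform on $(K')^\circ$. Denote its mean by $\mu$, its variance by $\sigma^2$ and its support by $[\mu+\alpha,\mu+\beta]$. This interval contains zero in its interior. The map $s\mapsto s/(1-th^Ts)$ takes $(K')^\circ$ onto $(K'-th)^\circ$ and has Jacobian $(1-th^Ts)^{-d-1}$. Hence

$$v(th)=v(0)\,E[(1-tZ)^{-d-1}]. \tag{8}$$

We have $th\in\operatorname{int}K'$ exactly when $1/(\mu+\alpha)<t<1/(\mu+\beta)$. Positivity of $I-tH$ on this interval shows that $Y_0:=Y-\mu$ lies in $[\alpha,\beta]$. Put $\nu=EY_0$ and $g(t)=\log(f(th)/v(th))$. From (7) and (8),
$$g'(0)=\nu-d\mu,\qquad g''(0)=2EY_0^2-\nu^2+2\mu\nu-d\mu^2-(d+1)(d+2)\sigma^2.$$
Therefore

$$g''(0)+\frac{g'(0)^2}{d}=2EY_0^2-\frac{d-1}{d}\nu^2-(d+1)(d+2)\sigma^2. \tag{9}$$

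Since $(Y_0-\alpha)(\beta-Y_0)\ge0$, we have $EY_0^2\le(\alpha+\beta)\nu-\alpha\beta$. Maximizing over $\nu$ bounds the first two terms on the right of (9) by
$$-2\alpha\beta+\frac d{d-1}(\alpha+\beta)^2=\alpha^2+\beta^2+\frac{(\alpha+\beta)^2}{d-1}.$$
Lemma 3, applied to $Z-\mu$, shows that (9) is nonpositive. This says $(e^{g/d})''(0)\le0$. The point and the direction were arbitrary. ∎

### D. Sufficiency of Frozen Stability

*Proof of 1⇒2 and the rate assertion in Theorem 1, and of Theorem 2(b).* Take $\rho_{\rm fr}<\lambda_0<\lambda<1$. Apply Lemma 2 to $A$ in the single-input case and to $A^T$ in the single-output case. Let $K'$ be a dilation of $K$ about an interior point, with ratio so close to one that $P>0$ on $K'$.

In the single-input case, apply Lemma 1 with $p=2$ and $V(\theta,\zeta)=\zeta^TP(\theta)\zeta$ to the system $\zeta_{k+1}=F(\xi_k)\zeta_k$. Start it at $\zeta_{k_0}=\Pi^+x_{k_0}$, where $\Pi^+$ is a right inverse of $\Pi$. Then $x_k=\Pi\zeta_k$, so the bound passes to $x_k$.

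In the single-output case, (4) gives $\Pi^TA=F^T\Pi^T$ and $FP^{-1}F^T<\lambda_0^2P^{-1}$. Thus
$$f(\theta,x):=x^T\Pi P(\theta)^{-1}\Pi^Tx$$
is positive definite in $x$ and satisfies $f(\theta,A(\theta)x)\le\lambda_0^2f(\theta,x)$ on $K$. By Theorem 3,

$$V(\theta,x)=\left(\frac{x^T\Pi P(\theta)^{-1}\Pi^Tx}{\operatorname{vol}\,(K'-\theta)^\circ}\right)^{1/d} \tag{10}$$

meets the conditions of Lemma 1 with $p=2/d$. If $K$ is an ellipsoid, choose affine coordinates in which $K'$ is the unit ball. Then $V=(1-\|\theta\|^2)f$ meets them with $p=2$.

In each case, choose $\delta>0$ with $(1+\delta/r)\lambda_0^p\le\lambda^p$. Smaller orders follow from Jensen's inequality. ∎

## V. Destabilizing Martingales

### A. Cycles

A *cycle* consists of points $\theta^0,\dots,\theta^L=\theta^0$ of $K$ and numbers $q_j\in(0,1]$ such that

$$\theta^j=q_j\theta^{j+1}+(1-q_j)\tilde\theta^j,\qquad\tilde\theta^j\in K\quad(0\le j<L). \tag{11}$$

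Put $Q=\prod_jq_j$.

**Lemma 4.** Suppose $\rho(A(\theta))\le1$ on $K$. Given a cycle, let $\Phi=A(\theta^L)^{N_L}\cdots A(\theta^0)^{N_0}$, where $N_0,\dots,N_{L-1}\ge1$ and $N_L\ge0$. If $Q\rho(\Phi)^p>1$, then $\kappa A$ gives a counterexample of order $p$ for $\kappa<1$ close to one.

*Proof.* Start $\xi$ at $\theta^0$ and hold it at $\theta^j$ for $N_j$ steps. For $j<L$, then move it to $\theta^{j+1}$ with probability $q_j$, and otherwise to $\tilde\theta^j$, where it remains forever. After the stay at $\theta^L$, repeat the schedule. By (11), $\xi$ is a martingale.

With $N=\sum_jN_j$, the system $\kappa A$ satisfies
$$E\|x_{lN}\|^p\ge Q^l\kappa^{plN}\|\Phi^lx_0\|^p.$$
Some coordinate vector $x_0$ has $\limsup_l\|\Phi^lx_0\|^{1/l}=\rho(\Phi)$. Choose $\kappa<1$ with $Q\kappa^{pN}\rho(\Phi)^p>1$. ∎

### B. Amplification by Lossless Systems

We next design a system for a given cycle. It conserves energy while the parameter is constant. Before each jump, it moves the energy into the component that this jump will amplify. The reflection used below has the form of a scattering junction in a wave digital filter [15].

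**Lemma 5.** Let $\theta^0,\dots,\theta^L\in\operatorname{int}K$ form a cycle, and let $\ell,h_0,\dots,h_{L-1}$ be affine functions positive on $\operatorname{int}K$. Suppose there is a set $\mathcal J$ of steps such that:

- for $j\notin\mathcal J$, either $h_j\equiv1$ or $h_j=\ell$;
- for $j\in\mathcal J$, we have $\ell(\theta^j)=\ell(\theta^{j+1})$, and these values are distinct for distinct $j\in\mathcal J$.

Put $G=\prod_jh_j(\theta^j)/h_j(\theta^{j+1})$. If $QG^{p/2}>1$, there is a single-output counterexample of order $p$ on $K$ with $n=2+2|\mathcal J|$.

*Proof.* *Step 1: the system.* For small $\eta>0$, define $\omega(\theta)\in(0,\pi)$ on $\operatorname{int}K$ by $\sin^2(\omega/2)=\eta\ell$. For each $j\notin\mathcal J$ with $h_j\equiv1$, replace $h_j$ by $1-\eta\ell$, and redefine $G$ accordingly. Fix $\eta$ so small that $\eta\ell<1$ on $K$ and $QG^{p/2}>1$ still holds. By avoiding countably many values of $\eta$, we also make every $\omega(\theta^j)/\pi$ irrational.

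The state space is the direct sum of one plane, called the *hub*, and one plane for each $j\in\mathcal J$, called *store $j$*. For small $\epsilon>0$, set
$$w(\theta)=\Big(1-\eta\ell-2\epsilon^2\sum_{j\in\mathcal J}h_j,\ \ \eta\ell,\ \ (\epsilon^2h_j,\epsilon^2h_j)_{j\in\mathcal J}\Big)^T,$$
$$D=\operatorname{diag}(-1,1)\oplus\bigoplus_{j\in\mathcal J}R(\omega(\theta^j)),\qquad R(\omega)=\begin{bmatrix}\cos\omega&\sin\omega\\-\sin\omega&\cos\omega\end{bmatrix},$$
and

$$A(\theta)=D\big(I-2w(\theta)\mathbf 1^T\big). \tag{12}$$

This has the second form in (2). On $\operatorname{int}K$, the entries of $w$ are positive and sum to one. The matrix $W=\operatorname{diag}(w)$ commutes with $D$, and $u=W^{1/2}\mathbf 1$ is a unit vector. Hence
$$O_\epsilon(\theta):=W^{-1/2}AW^{1/2}=D(I-2uu^T)$$
is orthogonal. By continuity, $\rho(A)=1$ on all of $K$.

We follow the normalized state $z=W(\theta)^{-1/2}x$. At a constant parameter it evolves by $O_\epsilon(\theta)$. A jump from $\theta$ to $\theta'$ multiplies $z_i$ by $\sqrt{w_i(\theta)/w_i(\theta')}$. As $\epsilon\to0$, this factor tends to $\sqrt{h(\theta)/h(\theta')}$, where $h=1-\eta\ell$ on the first hub axis, $h=\ell$ on the second, and $h=h_j$ on store $j$.

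*Step 2: averaging.* Fix $\theta\in\operatorname{int}K$. Write $u=u_0+\epsilon u_1+O(\epsilon^2)$. Here $u_0$ is the hub vector $(\cos(\omega/2),\sin(\omega/2))^T$, and $u_1$ has the component $\sqrt{h_j}\,(1,1)^T$ in store $j$ and no hub component. Direct multiplication gives
$$O_0=R(\omega(\theta))\oplus\bigoplus_{j\in\mathcal J}R(\omega(\theta^j)),$$
$$O_\epsilon=O_0\big(I+\epsilon X+O(\epsilon^2)\big),\qquad X=2(u_0u_1^T-u_1u_0^T).$$
Let $\bar X$ be the Cesàro limit of $O_0^{-k}XO_0^k$. If $\epsilon\to0$ and $\epsilon N\to\tau\ge0$, then

$$O_0^{-N}O_\epsilon^N\to e^{\tau\bar X}. \tag{13}$$

Indeed, the left side is the ordered product of the factors $I+\epsilon O_0^{-k}XO_0^k+O(\epsilon^2)$, $0\le k<N$. Group them in runs of length $l=\lfloor\epsilon^{-1/2}\rfloor$. Since $\bar X$ commutes with $O_0$, each full run has product $I+\epsilon l(\bar X+o(1))$, uniformly in its position. The remaining run has product $I+o(1)$. This proves (13).

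*Step 3: two operations.* Along subsequences of $\epsilon\to0$, positive powers of $O_\epsilon(\theta)$ have orthogonal limits that perform the following operations.

- *Rotation.* At any $\theta^j$, we can rotate the hub through any prescribed angle. By irrationality, choose $1\le N\le\epsilon^{-1/2}$ such that $R(\omega(\theta^j))^N$ tends to that rotation. Then use (13) with $\tau=0$.
- *Exchange.* At $\theta^j$ or $\theta^{j+1}$ with $j\in\mathcal J$, we can exchange the hub and store $j$.

To verify the exchange, note that at these two points the hub has the same frequency as store $j$ and a different frequency from every other store. All frequencies lie in $(0,\pi)$, so averaging removes the coupling to the other stores.

The block of $X$ from store $j$ to the hub has rank one. Write it as $\gamma_1U_1+\gamma_2U_2$, with a rotation $U_1$, a reflection $U_2$ and $\gamma_1,\gamma_2\ge0$. Its determinant is $\gamma_1^2-\gamma_2^2=0$, so $\gamma_1>0$. Averaging keeps $U_1$ and removes $U_2$. On the hub and store $j$, we therefore have
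$$\bar X=\gamma_1\begin{bmatrix}0&U_1\\-U_1^T&0\end{bmatrix}.$$
For $\tau=\pi/(2\gamma_1)$, the matrix $e^{\tau\bar X}$ exchanges the two planes. The remaining factor $O_0^N$ preserves each plane and converges along a subsequence.

*Step 4: one period.* Start with a unit vector $z$ in the hub. At a step $j\notin\mathcal J$, rotate the state onto the hub axis belonging to $h_j$, and jump. At a step $j\in\mathcal J$, exchange, jump and exchange again. In the limit, either procedure leaves the state in the hub and multiplies its norm by $\sqrt{h_j(\theta^j)/h_j(\theta^{j+1})}$. At the end, rotate the state back to the direction of $z$.

Only finitely many operations are used, so one subsequence of $\epsilon\to0$ serves for all of them. Let $\Phi_\epsilon$ be the corresponding product of the matrices (12). Then $W(\theta^0)^{-1/2}\Phi_\epsilon W(\theta^0)^{1/2}$ converges to a matrix that maps $z$ to $\sqrt G\,z$. By continuity of the spectral radius, $Q\rho(\Phi_\epsilon)^p>1$ for some $\epsilon>0$. Lemma 4 applies. ∎

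### C. Polytopes

*Proof of Theorem 2(a).* We first find coordinates in which $K$ approximates the positive orthant. Take a chain of faces $K_0\subset\dots\subset K_d=K$ with $\dim K_i=i$, and translate so that $K_0=\{0\}$. For $1\le i\le d$, choose $v_i\in K_i\setminus K_{i-1}$, and a linear function $\ell_i\ge0$ on $K$ whose zero set in $K$ is $K_{i-1}$. The matrix $(\ell_i(v_j))$ is upper triangular with positive diagonal. Thus $y_i=s^{-i}\ell_i(\theta)$ are coordinates for each $s>0$.

Fix a vector $y$ with positive entries. By back substitution, the point with coordinates $y$ is $\sum_j\mu_jv_j$, where
$$\mu_j=s^j\big(y_j/\ell_j(v_j)+O(s)\big).$$
For small $s$, these coefficients are positive and sum to less than one. Hence any prescribed finite set of positive vectors $y$ represents points of $\operatorname{int}K$ once $s$ is small enough.

Put $t=2^d$ and fix $q\in(0,1)$. Starting from $y=\mathbf 1$, make the following $2d$ steps.

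1. Halve $y_1$.
2. For $i=2,\dots,d$, divide $y_i$ by $t$, and then halve $y_1$.
3. Multiply the resulting vector $\mathbf 1/t$ by $t$.

Take $q_j=q/t$ at the last step and $q_j=q$ at all others. The points $\tilde\theta^j$ determined by (11) have positive coordinates that do not depend on $s$. For small $s$, we thus have a cycle in $\operatorname{int}K$ with $Q=q^{2d}/t$.

Let $\ell=\ell_1$. Take $h_j=\ell_i$ at each step that decreases $y_i$, and $h_j\equiv1$ at the last step. Let $\mathcal J$ consist of the $d-1$ steps that decrease $y_2,\dots,y_d$. These occur at distinct constant values of $y_1$, as Lemma 5 requires. Moreover, $G=2^dt^{d-1}=t^d$, so
$$QG^{p/2}=q^{2d}\,t^{dp/2-1}.$$
If $p>2/d$, this exceeds one for $q$ close to one. Lemma 5 gives a counterexample with $n=2d$. ∎

*Proof of 3⇒1 in Theorem 1.* Suppose $p>p_*(\Delta)$. For single-output structures, Theorem 2(a) gives a counterexample.

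For single-input structures, $p>2$. Take any polytope $K$ and a nonzero linear function $\ell$. Theorem 2(a) with $d=1$ gives a counterexample $A_0+t\,bc^T$ on the interval $\ell(K)$. Substituting $t=\ell(\theta)$ gives a frozen stable system of the first form in (2). The martingale lifts affinely to a segment of $K$ joining a minimizer of $\ell$ to a maximizer.

For any other structure, take $\theta_*$ with $\operatorname{rank}\Delta(\theta_*)\ge2$, and take $\Gamma>0$ with $\Gamma^{2p}>4$. Every $3\times3$ matrix of rank two equals $B\Delta(\theta_*)C$ for suitable $B$ and $C$. So there is a plant with
$$A(t\theta_*)=\Gamma\begin{bmatrix}0&1&0\\t&0&1\\0&-t&0\end{bmatrix}.$$
These matrices are nilpotent. Hence $\rho(A)<1$ on a sufficiently thin polytope $K$ containing the segment $[-\theta_*,2\theta_*]$. The points $0,\theta_*,0$ form a cycle with $q_0=q_1=1/2$, and $A(\theta_*)A(0)$ has the eigenvalue $\Gamma^2$. Lemma 4 applies. ∎

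### D. Bodies Other Than Ellipsoids

*Proof of Theorem 2(c).* For distinct $\theta,\theta'\in\operatorname{int}K$, let $e,e'$ be the ends of the chord through them, in the order $e,\theta,\theta',e'$. Put
$$q(\theta,\theta')=\frac{\|\theta-e\|}{\|\theta'-e\|},\qquad q(\theta,\theta)=1.$$
This function is continuous ($-\log q$ is the reverse Funk distance). It is an admissible probability in (11), with $\tilde\theta=e$. A nonzero affine function $h\ge0$ on $K$ that vanishes at $e'$ satisfies $h(\theta)/h(\theta')=1/q(\theta',\theta)$. With these choices, the step contributes to $QG$ the factor
$$\chi(\theta,\theta'):=\frac{q(\theta,\theta')}{q(\theta',\theta)}=\frac{\|\theta-e\|\,\|\theta-e'\|}{\|\theta'-e\|\,\|\theta'-e'\|}.$$

Suppose the product of $\chi$ around every triangle is one. Fix an interior point $o$ and put $\psi(\theta)=\chi(\theta,o)$. Then $\chi(\theta,\theta')=\psi(\theta)/\psi(\theta')$. On every chord, $\psi$ is therefore a positive multiple of $\|\theta-e\|\,\|\theta-e'\|$, which is a strictly concave quadratic.

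Lagrange interpolation in each coordinate shows that $\psi$ is a polynomial on a small box. Its total degree is two, because it is quadratic in every direction. Following the chords through the box extends this identity to $\operatorname{int}K$. The polynomial is strictly concave and vanishes on $\partial K$. Thus $K$ is an ellipsoid, contrary to the hypothesis.

Some triangle therefore has product different from one. Reversing it if necessary, we make the product greater than one. Since $d\ge3$, there is a nonconstant affine function $\ell>0$ on $K$ that is constant on this triangle. Translate its three edges slightly, to three distinct levels of $\ell$, and let these be the steps in $\mathcal J$. Join them by three short steps with $h_j\equiv1$ and probabilities $q(\cdot,\cdot)$. By continuity, the resulting cycle has $QG>1$ when the translations are small. Lemma 5 applies with $p=2$. ∎

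## VI. Selected Applications

### A. Scalar Difference Equations

Companion matrices have the first form in (2). Theorem 1 therefore gives the following exact test.

**Corollary 1.** Let $a_1,\dots,a_n$ be affine on a convex body $K$. The equation
$$y_{k+1}+a_1(\xi_k)y_k+\dots+a_n(\xi_k)y_{k-n+1}=0$$
is robustly stable in the second moment against all martingales in $K$ if and only if every frozen characteristic polynomial has its zeros in the open unit disc.

For a polytope, the edge theorem [16] reduces this test to the edges. Equivalently, for some $N\ge n$ there exist $\mathbf m$ and an affine $P$ such that $P$ and the left side of (6) are positive definite at the vertices. This LMI condition is thus necessary as well as sufficient for these systems.

The first form in (2) is also preserved when the plant
$$x_{k+1}=\big(A_0+b\,c(\xi_k)^T\big)x_k+b\,g(\xi_k)u_k,$$
with affine $c$, affine scalar $g$ and a constant output matrix, is connected to a finite-dimensional linear time-invariant controller. Such a controller stabilizes the second moment robustly against martingales exactly when it stabilizes every frozen plant.

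### B. Continuous-Time Systems

**Corollary 2.** Suppose $0<p\le p_*(\Delta)$ and $A(\theta)$ is Hurwitz for all $\theta\in K$. Then there exist $M,\gamma>0$ such that the solutions of $\dot x=A(\xi_t)x$ satisfy $E\|x_t\|^p\le Me^{-p\gamma t}\|x_0\|^p$ for every càdlàg martingale in $K$.

*Proof.* It suffices to treat $p=p_*(\Delta)$. For small $h>0$, the family $I+hA$ is frozen stable. Apply Lemma 2 with $\lambda_0=1$ to this family or its transpose, and put $F_c=(F-I)/h$. Then $F_c^TP+PF_c\le-2\gamma P$ on $K$ for some $\gamma>0$.

The Lyapunov functions of Section IV-D now apply to the sampled matrices $e^{\tau A}$ and $e^{\tau F_c}$, with $\lambda_0=e^{-\gamma\tau}$ and constants independent of $\tau$. Lemma 1 gives the bound at the sampling instants when $\xi_s$ is replaced by $\xi_{\tau\lfloor s/\tau\rfloor}$. Take $\tau=t/l$ and let $l\to\infty$. The sampled coefficients converge for almost every $s$, so the solutions converge pathwise. Bounded convergence finishes the proof. ∎

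By Kharitonov's theorem [17], a box of real monic polynomials is Hurwitz exactly when four specified vertices are. The same four polynomials therefore decide second-moment stability of $y^{(n)}+a_1(t)y^{(n-1)}+\dots+a_n(t)y=0$ against all càdlàg coefficient martingales in the box.

### C. Filtered and Stationary Parameters

Let a hidden parameter $s_k\in K$ satisfy $\Pr(s_{k+1}\ne s_k|\mathcal F_k)\le\epsilon$, where $\mathcal F_k$ represents the observations. The estimate $\xi_k=E[s_k|\mathcal F_k]$ belongs to $\mathcal M_\delta$ with $\delta=\epsilon\operatorname{diam}K$. For small $\epsilon$, the positive results thus cover systems driven by this estimate, whatever the observation model.

The negative results also persist for stationary processes with small drift. In Lemma 4, let each absorbing state restart the schedule with probability $\epsilon$. Then $\xi$ is a function of an irreducible finite Markov chain and has drift at most $\epsilon\operatorname{diam}K$. Under the stationary law, the schedule starts at time zero with positive probability. The exponential lower bound therefore still holds, up to a constant factor.

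## VII. Conclusion

For affine systems with martingale parameters in a convex body, we determined the moments that frozen stability controls over all plants and parameter sets. The critical order is $2$, $2/d$ or $0$, according to the uncertainty structure. The martingale robustness found in [1] is thus a consequence of frozen stability alone for single-input structures. For single-output structures with $d\ge2$, frozen stability does not ensure second-moment stability on any polytope, although it does on every ellipsoid.

Two questions about fixed parameter sets remain open. We have not proved Theorem 2(c) for $d=2$, except for polygons. For structures of rank at least two, our counterexample chooses $K$, and the critical order on a prescribed body is not determined.
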